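# A Square-Root Limit on Sample-Based Risk Allocation in Convex Stochastic Optimal Control With Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priore and Oishi enforce a joint chance constraint under unknown Gaussian noise by backing each face of a polytope off by $\lambda$ sample standard deviations, charging a risk $g(\lambda)$ for it, and optimizing the multipliers $\lambda$ together with the input. Their $g$ has a positive floor, so the sample size $N_s$ must grow linearly with the number of faces. We determine how fast an instance-independent $g$ with a regular power tail can decay. For convex input costs, with ties broken by least charged risk, and for $N_s\ge5$, the largest safe exponent is exactly $\sqrt{N_s-1}$. Any larger exponent admits instances with violation probability above $0.73$, however small the risk budget. This includes the exact Student $t$ tail, whose exponent is $N_s-1$. In the same setting, the plain one-sided Vysochanskij–Petunin bound is safe for any number of faces once $N_s\ge2000$. All probabilities are taken over both the samples and the future disturbance.

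## I. Introduction

A controller for a safety critical system is often designed from a finite record of disturbances. The same record then sets the safety margins and decides which constraints receive the most risk. A tail bound that is valid for each fixed margin need not survive this second use of the data.

Risk allocation through Boole's inequality is standard when the distribution is known [1]. When it is unknown, the scenario approach [2] gives guarantees with a sample size that grows with the number of decision variables and the inverse of the risk level. Lefkopoulos and Kamgarpour [3] use confidence bounds for the Gaussian moments of each constraint, so their joint guarantee depends on the number of constraints. In conformal prediction, Xu et al. [4] observe that optimizing an allocation on the calibration data breaks finite sample validity. They bound the loss by a term that grows with the number of sets.

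A different line of work uses tail bounds written directly in sample statistics [5]. Priore and Oishi [6], [7] place such bounds inside a program that optimizes the allocation. For Gaussian disturbances [6], their bound is

$$
f(\lambda)=\frac{4(\sqrt{N_s+1}+\lambda)^2}{9\left(\lambda^2N_s+(\sqrt{N_s+1}+\lambda)^2\right)}. \tag{1}
$$

It does not depend on the control problem, but it never falls below $4/(9(N_s+1))$. With $M$ faces and risk budget $\alpha$, feasibility therefore requires $N_s+1>4M/(9\alpha)$. The natural improvement is to replace $f$ by the exact Student $t$ tail, which decays like $\lambda^{-(N_s-1)}$.

We show that this replacement is unsafe, and we find how much of it can be kept. Our main contribution is *a family of convex control problems that defeats every regular power tail with exponent above $\sqrt{N_s-1}$*, together with *a bound of exponent exactly $\sqrt{N_s-1}$ that is safe for any number of faces*. Both results need $N_s\ge5$. The second needs a convex cost that depends only on the input, and a tie-breaking rule when the minimizer is not unique. To our knowledge, neither result was known. The hard instances have very many faces and more disturbance coordinates than samples. They limit what can be guaranteed uniformly over instances and do not describe typical small problems.

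Section II sets up the problem. Section III gives the lower bound and the matching guarantees. Section IV compares them with other ways of choosing the allocation and with [6], and Section V concludes.

## II. Preliminaries and Problem Setup

We write $\bar\Phi$ for the standard normal upper tail, $x_+=\max(x,0)$, and $\nu=N_s-1$. Matrices carry the Frobenius norm and inner product. As in [6], sample variances use the divisor $N_s$. Throughout, $N_s\ge5$ and $0<\alpha<1/6$.

### A. Problem Formulation

Consider the system

$$
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad k=0,\dots,N-1,
$$

with known $x(0)$. The concatenated input $U$ lies in a compact convex polytope $\mathcal U^N$. The concatenated disturbance is Gaussian with unknown mean and unknown, possibly singular, covariance. The states must lie in compact polytopes with $M$ faces in total.

**Assumption 1.** We observe $N_s$ independent samples of the concatenated disturbance, independent of the future disturbance. The state has positive variance along the normal of every face.

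After centering and scaling by the true moments, face $i$ reads $\xi_i\le b_i(U)$. Here $b_i$ is affine, and the $\xi_i$ are jointly Gaussian standard normal variables. Let $m_i$ and $s_i$ be the sample mean and sample standard deviation of $\xi_i$. For each $i$, the variables $\xi_i$, $m_i\sim\mathcal N(0,1/N_s)$ and $N_ss_i^2\sim\chi^2_\nu$ are independent. We drop the index when only their law matters.

**Definition 1.** A *risk function* is a positive, decreasing, convex $C^2$ function $g$ on $[\lambda_0,\infty)$, where $\lambda_0>0$ and $g(\lambda_0)\ge1/6$. We set $g=\infty$ below $\lambda_0$. Its *floor* is $\lim_{\lambda\to\infty}g(\lambda)$. It has a regular power tail with *tail exponent* $p>0$ if its floor is zero and $\lambda^{p+2}g''(\lambda)$ has a finite positive limit.

In the last case, integration gives $g(\lambda)\sim c_g\lambda^{-p}$ and $|g'(\lambda)|\sim pc_g\lambda^{-p-1}$ for some $c_g>0$. Two examples are

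$$
g_{\rm t}(\lambda)=\mathbb P\left(t_\nu>\lambda\sqrt{\tfrac{N_s-1}{N_s+1}}\right),\qquad g_{\rm VP}(\lambda)=\frac4{9(1+\lambda^2)},
$$

each starting where it equals $1/6$. The Student tail $g_{\rm t}(\lambda)$ is exactly $\mathbb P(\xi>m+\lambda s)$ and has exponent $\nu$. The one-sided Vysochanskij–Petunin bound $g_{\rm VP}$ [8] has exponent $2$.

With $g$ in place of $f$, and each multiplier set to its largest admissible value, the program of [6] is

$$
\underset{U\in\mathcal U^N}{\text{minimize}}\ \ J(U)\quad\text{subject to}\quad \mathcal G(U):=\sum_{i=1}^M g\left(\frac{b_i(U)-m_i}{s_i}\right)\le\alpha. \tag{2}
$$

The unknown moments cancel in each ratio, so (2) can be formed from the samples.

**Assumption 2.** The cost $J$ is a finite convex function of the input and does not depend on the samples. When (2) is feasible, $\hat U$ is a measurable choice of minimizer that has the least $\mathcal G$ among all minimizers.

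For the fuel cost $U^\top U$ used in the experiments of [6], the minimizer is unique. We write $\lambda_i=(b_i(\hat U)-m_i)/s_i$. Since $\alpha<1/6$, every $\lambda_i$ exceeds $\lambda_0$.

**Definition 2.** The *risk* of an instance is

$$
\mathbb P\left(\text{(2) is feasible and }\xi_i>b_i(\hat U)\text{ for some }i\right).
$$

A risk function is *safe* at sample size $N_s$ if the risk is at most $\alpha$ for every $\alpha\in(0,1/6)$ and every instance satisfying Assumptions 1–2.

This probability is over both the samples and the future disturbance, as in [6, Theorem 1].

**Problem 1.** Find the largest tail exponent of a safe risk function.

The difficulty is that each $\lambda_i$ depends on the samples, so a bound for fixed $\lambda$ cannot be applied to it.

## III. Methods

We first rule out exponents above $\sqrt\nu$. We then use the optimality of $\hat U$ to attain $\sqrt\nu$.

### A. Establishing a Lower Bound on the Risk

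**Theorem 1.** *Let $N_s\ge5$ and $\alpha\in(0,1/6)$, and let $g$ have tail exponent $p>\sqrt{N_s-1}$. Over instances with horizon $N=1$, state dimension $(N_s+1)(N_s+2)/2$ and cost $U^\top U$, the supremum of the risk is at least*

$$
\frac2\pi\arctan\sqrt{N_s}>0.73 .
$$

*In particular, the Student tail $g_{\rm t}$ is not safe.*

The proof is in the Appendix, and its idea is as follows. In dimension $N_s$, the sample covariance has a null direction. Among $\epsilon^{-\nu}$ well spread face normals, one therefore has sample standard deviation $O(\epsilon)$. We add further faces that make the optimizer locate this face and press against it. The remaining faces use little budget if their slack $K$ satisfies $\epsilon^{-\nu}K^{-p}\to0$. The pressed face loses its margin if $K\epsilon^p\to0$. Both conditions can hold when $p^2>\nu$.

### B. A Consequence of Optimality

The Chernoff bound $\mathbb P(\chi^2_\nu\le\nu z)\le(ez)^{\nu/2}$ and $N_s\ge5$ give

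$$
\mathbb P(s\le x)\le\min(1,2x)^\nu,\qquad x\ge0. \tag{3}
$$

A risk function with tail exponent $p$ admits constants $\beta,\ell>0$ such that

$$
p\beta\lambda^{-p}\le\lambda|g'(\lambda)|\le\ell p\,g(\lambda),\qquad\lambda\ge\lambda_0. \tag{4}
$$

Integrating the first inequality gives $g(\lambda)\ge\beta\lambda^{-p}$.

The next lemma bounds all the optimized multipliers from below, with no dependence on $M$. It uses a first-order optimality inequality of the kind familiar from fair bandwidth allocation [9].

**Lemma 1.** *Let $g$ have tail exponent $p$ and satisfy (4), and let Assumptions 1–2 hold. For $\delta\in(0,1)$, put $Y=2^p(e/\delta)^{p/\nu}\alpha/\beta$, and suppose that*

$$
\mathbb E\left[(4m)_+^{2p}\right]Y^2\le\delta. \tag{5}
$$

*Then there are deterministic $t_i>0$ with $\sum_it_i^{-p}\le(2\ell\alpha/\beta)^pY$ such that, with probability at least $1-2\delta$, either (2) is infeasible or $\lambda_i^{p+1}s_i\ge t_i$ for all $i$.*

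*Proof.* If (2) is feasible with probability less than $\delta$, any sufficiently large $t_i$ will do. Otherwise, let $\hat J$ be the optimal cost, with $\hat J=\infty$ when (2) is infeasible. Let $J_0$ be the least number for which $\mathcal E=\{\hat J\le J_0\}$ has probability at least $\delta$. Then $\mathbb P(\hat J<J_0)\le\delta$. Define

$$
\bar U=\mathbb E[\hat U\mid\mathcal E],\qquad y_i=\mathbb E[\lambda_is_i\mid\mathcal E]=b_i(\bar U)-\mathbb E[m_i\mid\mathcal E].
$$

By convexity, $\bar U\in\mathcal U^N$ and $J(\bar U)\le J_0$.

By (3), the law of $s_i$ given $\mathcal E$ stochastically dominates that of $\frac12(\delta V)^{1/\nu}$, where $V$ is uniform on $(0,1)$. Hence $\exp\mathbb E[\ln s_i\mid\mathcal E]\ge\frac12(\delta/e)^{1/\nu}$. Two applications of Jensen's inequality give

$$
y_i^{-p}\le e^{-p\,\mathbb E[\ln\lambda_i+\ln s_i\mid\mathcal E]}\le2^p(e/\delta)^{p/\nu}\,\mathbb E[\lambda_i^{-p}\mid\mathcal E].
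$$

On $\mathcal E$ we have $\sum_i\beta\lambda_i^{-p}\le\alpha$, so $\sum_iy_i^{-p}\le Y$.

We next control the sample means. By Jensen's inequality, the symmetry of $m$, and (5),

$$
\left(-4\,\mathbb E[m_i\mid\mathcal E]\right)_+^{2p}\le\mathbb E\left[(4m)_+^{2p}\right]/\delta\le Y^{-2}\le y_i^{2p}.
$$

Thus $b_i(\bar U)\ge3y_i/4$. By Markov's inequality and (5),

$$
\mathbb P(m_i>y_i/4\text{ for some }i)\le\mathbb E\left[(4m)_+^{2p}\right]\sum_iy_i^{-2p}\le\delta.
$$

So, with probability at least $1-2\delta$, we have $J(\bar U)\le\hat J$ and $b_i(\bar U)-m_i\ge y_i/2$ for every $i$.

Suppose this event holds and (2) is feasible. Moving from $\hat U$ toward $\bar U$ does not increase the cost. By Assumption 2, the derivative of $\mathcal G$ in that direction is therefore nonnegative. This says that

$$
\sum_i\frac{|g'(\lambda_i)|}{s_i}\left(b_i(\bar U)-m_i\right)\le\sum_i\lambda_i|g'(\lambda_i)|\le\ell p\alpha,
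$$

where the last step uses (4). The $i$th term on the left is at least $p\beta y_i/(2\lambda_i^{p+1}s_i)>0$. Hence $t_i=\beta y_i/(2\ell\alpha)$ has the required properties. ∎

To apply the lemma, define

$$
T_i=\frac{(\xi_i-m_i)_+^{p+1}}{s_i^p}.
$$

The law of $T_i$ does not depend on the instance. On the event of Lemma 1, a violation of face $i$ implies $T_i>\lambda_i^{p+1}s_i\ge t_i$.

### C. Safe Risk Functions Without a Floor

**Theorem 2.** *Let $N_s\ge5$ and $2\le p\le\sqrt{N_s-1}$. Then $g(\lambda)=(8p/\lambda)^p$, with $\lambda_0=8p$, is safe.*

*Proof.* Take $\beta=(8p)^p$, $\ell=1$ and $\delta=\alpha/3$. Since $p/\nu\le1/2$, we have $Y\le3(4p)^{-p}\sqrt\alpha$.

We use the bound $\mathbb E[Z_+^q]\le\frac12q^{q/2}$ for a standard normal $Z$ and $q\ge1$. As $p/N_s\le1/2$, the left side of (5) is at most

$$
\tfrac12\,16^p\cdot9(4p)^{-2p}\alpha=\tfrac92\,p^{-2p}\alpha\le\alpha/3.
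$$

So Lemma 1 applies.

Put $q=p(p+1)$. The variable $\xi-m$ has variance at most $6/5$, and $6q/5\le4p^2$. Hence $\mathbb E[(\xi-m)_+^q]\le\frac12(2p)^q$. Because $p^2\le\nu$, (3) gives $\mathbb P(s\le x)\le(2x)^{p^2}$. Conditioning on $\xi-m$, we obtain

$$
\mathbb P(T>t)\le2^{p^2}\,\mathbb E\left[(\xi-m)_+^q\right]t^{-p}.
$$

Therefore

$$
\sum_i\mathbb P(T_i>t_i)\le2^{p^2}\cdot\frac{(2p)^q}2\cdot\frac{(2\alpha)^p}{(8p)^{p^2}}\cdot\frac{3\sqrt\alpha}{(4p)^p}=\frac32\,2^{-q}(2\alpha)^p\sqrt\alpha\le\frac\alpha3.
$$

The risk is at most $2\delta+\alpha/3=\alpha$. ∎

Theorems 1 and 2 solve Problem 1: the largest safe tail exponent is $\sqrt{N_s-1}$, and it is attained.

The constant $8p$ is generous. The next theorem shows that a fixed risk function may lie close to the Gaussian tail, at a sample size that depends on neither $M$ nor $\alpha$.

**Theorem 3.** *Let $g$ be a fixed risk function with tail exponent $p\ge1$ and $g>\bar\Phi$ on $[\lambda_0,\infty)$. There is an $N_0$, depending only on $g$, such that $g$ is safe for all $N_s\ge N_0$. For $g_{\rm VP}$, one may take $N_0=2000$.*

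*Proof.* The ratio $\bar\Phi(c\lambda)/g(\lambda)$ is continuous and is less than one at $c=1$. It tends to zero as $\lambda\to\infty$, uniformly in $c\in[1/2,1]$. So there are $c,\vartheta\in(0,1)$ with $\bar\Phi(c\lambda)\le\vartheta g(\lambda)$ for all $\lambda\ge\lambda_0$.

Let $\mathcal B_i$ be the event that $m_i+\lambda s_i<c\lambda$ for some $\lambda\ge\lambda_0$. Given the samples, the faces for which $\mathcal B_i$ fails have total violation probability at most $\vartheta\sum_ig(\lambda_i)\le\vartheta\alpha$. For the other faces, we use Lemma 1 with the Markov and Cauchy–Schwarz inequalities. Whenever (5) holds,

$$
\text{risk}\le2\delta+\vartheta\alpha+\sqrt{\mathbb E[T^{2p}]\,\mathbb P(\mathcal B)}\ (2\ell\alpha/\beta)^pY. \tag{6}
$$

Take $\delta=(1-\vartheta)\alpha/3$. For $\nu\ge2p$, we have $Y\le C\sqrt\alpha$ with $C$ depending only on $g$. As $N_s\to\infty$, both $\mathbb E[(4m)_+^{2p}]$ and $\mathbb P(\mathcal B)$ tend to zero, while $\mathbb E[T^{2p}]$ stays bounded. So for large $N_s$, uniformly in $\alpha$, (5) holds and the right side of (6) is at most $\alpha$.

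For $g_{\rm VP}$ and $N_s\ge2000$, take

$$
p=2,\quad\lambda_0=\sqrt{5/3},\quad\beta=\tfrac{25}{144},\quad\ell=1,\quad c=0.8,\quad\vartheta=0.91,\quad\delta=\alpha/100.
$$

The normal hazard rate exceeds $1.5$ on $[1,\infty)$, so $(1+\lambda^2)\bar\Phi(0.8\lambda)$ decreases on $[\lambda_0,\infty)$. The choice of $\vartheta$ is then justified by $6\bar\Phi(1.03)<0.91$.

Next, $Y\le23.2\,\alpha^{0.998}$ and $\mathbb E[(4m)_+^4]=384/N_s^2$. With $\alpha<1/6$, these give (5) and $(2\alpha/\beta)^2Y\le90\alpha$. Also,

$$
\mathbb E[T^4]=\frac{10395}2\cdot\frac{(1+1/N_s)^6N_s^4}{(N_s-3)(N_s-5)(N_s-7)(N_s-9)}\le73^2.
$$

Finally, $\mathcal B=\{s<0.8\}\cup\{m+\lambda_0s<0.8\lambda_0\}$. As functions of the standardized samples, $s$ and $m+\lambda_0s$ have squared Lipschitz constants $1/N_s$ and $8/(3N_s)$. The Gaussian Poincaré inequality gives $(\mathbb Es)^2\ge1-2/N_s$, so $\mathbb Es\ge0.999$. Gaussian concentration then gives

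$$
\mathbb P(\mathcal B)\le e^{-0.199^2N_s/2}+e^{-5(0.199)^2N_s/16}\le e^{-24}.
$$

By (6), the risk is at most $(0.02+0.91+73\cdot90\,e^{-12})\alpha<\alpha$. ∎

## IV. Results

### A. Comparison With Fixed and Unrestricted Allocations

If the multipliers are fixed before sampling, the smallest valid charge for a face is $g_{\rm t}$. At the other extreme, the guarantee in [6, Lemma 2] is stated for every feasible point. That stronger requirement cannot be met without a floor.

**Proposition 1.** *Replace Assumption 2 by allowing any sample-dependent feasible point of (2). If $g$ has floor zero, the supremum of the risk is one, for every $N_s$ and $\alpha$. On the other hand, for any risk function $g$, the risk is at most $\alpha$ if (2) uses $g+D$, where*

$$
D=\mathbb E\sup_{\lambda\ge\lambda_0}\left(\bar\Phi(m+\lambda s)-g(\lambda)\right)_+ .
$$

*Proof.* Let $x(1)=u+w$ with $w\sim\mathcal N(0,I_n)$, target $[-R,R]^n$, and inputs in $[-2R,2R]^n$. Choose $\lambda_*$ with $g(\lambda_*)=\alpha/2$, and let coordinate $j$ minimize $m_j+\lambda_*s_j$. Set $u_j=R-m_j-\lambda_*s_j$ and all other inputs to zero.

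As $R\to\infty$, this input is feasible with probability tending to one. It causes a violation when $w_j>m_j+\lambda_*s_j$. As $n\to\infty$, the right side tends to $-\infty$ in probability, which proves the first claim.

For the second claim, feasibility means $\sum_ig(\lambda_i)\le\alpha-MD$. The conditional violation probability of face $i$ exceeds $g(\lambda_i)$ by at most a nonnegative variable with mean $D$. Summing over the faces gives the bound. ∎

The three ways of choosing the allocation thus have different limits.

| Choice of allocation | Largest valid tail exponent |
|---|---|
| Fixed before sampling | $N_s-1$ |
| Optimized under Assumption 2 | $\sqrt{N_s-1}$ |
| Any feasible point | None, since a positive floor is required |

### B. Comparison With the Bound of Priore and Oishi

Theorem 1 does not apply to $f$, which has a floor. However, $f>g_{\rm VP}$, so Theorem 3 safely enlarges the feasible set of [6] when $N_s\ge2000$ and Assumption 2 holds. It also removes the limit on the number of faces.

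The table gives the multiplier whose charge is $\alpha/M$, for $\alpha=0.05$ and $N_s=5000$. The first row has the parameters of the second rendezvous experiment in [6].

| Faces $M$ | Bound (1) | Theorem 3 with $g_{\rm VP}$ |
|---|---|---|
| 32 | 22.1 | 16.8 |
| 200 | 104.4 | 42.2 |
| 1000 | infeasible | 94.3 |

Both functions are independent of the instance. Our lower bound does not cover methods whose risk function depends on $M$ or on the dimension.

## V. Conclusion

We determined how fast a regular power tail can decay when it replaces the sample-based bound in the program of [6]. For $N_s\ge5$ and convex input costs, with ties broken by least charged risk, optimizing the allocation on the data lowers the best exponent from $N_s-1$ to $\sqrt{N_s-1}$. The exact Student tail is therefore unsafe, although the risk floor can be removed entirely. We have not optimized the constants $8p$ and $2000$, and we have not determined the fewest faces needed for the Student tail to fail.

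## Appendix

### A. Proof of Theorem 1

Let $\mathbb S$ be the unit sphere in $\mathbb R^{N_s}$, and let $dv$ be its uniform probability measure. We use the following fact [10]. There is a constant $C_0$, depending only on $\nu$, such that for every $L$ the sphere can be partitioned into $L$ cells of measure $1/L$ and diameter at most $C_0L^{-1/\nu}$.

For a given $L$, put $\epsilon=C_0L^{-1/\nu}$ and choose points $v_1,\dots,v_L$, one in each cell. Let $\pi v$ be the chosen point in the cell of $v$. Since $p>\sqrt\nu\ge2$, we can fix $\kappa$ with

$$
\max(2,\nu/p)<\kappa<p,\qquad\text{and set }K=\epsilon^{-\kappa}.
$$

Let $\gamma\in\{1,\frac12,\frac13,\dots\}$. We will let $\epsilon\to0$ and then $\gamma\to0$.

**Step 1: The instance.** The decision variables are a symmetric $N_s\times N_s$ matrix $Q$ and a scalar $\tau$, with all entries in $[-1/\epsilon,1/\epsilon]$. The input is $U=(Q,\sqrt\epsilon\,\tau-\gamma/\sqrt\epsilon)$, with $Q$ written in orthonormal coordinates. Minimizing $U^\top U$ is then the same as minimizing

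$$
\tfrac12\|Q\|^2-\gamma\tau+\tfrac\epsilon2\tau^2. \tag{7}
$$

The state is $x(1)=(w,U)$ with $w\sim\mathcal N(0,I_{N_s})$, so only its first $N_s$ coordinates are disturbed. Write

$$
q(v)=v^\top Qv,\qquad d(v)=q(v)-\tau.
$$

The target polytope consists of three families of slabs.

- *Contact slabs:* $|v_j^\top w|\le Kd(v_j)$ for $j\le L$.
- *Sensing slabs:* $|v'^\top w|\le(2c_gL')^{1/p}q(v')$, where $v'$ ranges over the chosen points of such a partition with $L'\ge L$ cells.
- *Bounding slabs:* $|w_j|\le R$ and $|w_1+U_j|\le R$ for all coordinates $j$.

The polytope is compact, and every face has unit variance.

Let $m$ and $S$ now denote the sample mean and sample covariance of $w$, and put $\sigma(v)=\sqrt{v^\top Sv}$. For $Q\succeq0$, define

$$
F(Q)=\int_{\mathbb S}\left(\frac{\sigma(v)}{q(v)}\right)^pdv\in[0,\infty].
$$

Let $F_\epsilon(Q,\tau)$ be the part of $\mathcal G$ due to the sensing and bounding slabs. It is convex.

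By the asymptotics of $g$ and $g'$, the sensing terms and their gradients are asymptotic to Riemann sums for $F$ and $\nabla F$ as $L'\to\infty$. The bounding terms and their gradients vanish as $R\to\infty$. Both limits are uniform on compact sets of $(m,S,Q,\tau)$ with $Q\succ0$, where a term with zero sample variance is read as zero. We can therefore choose deterministic $L'$ and $R$ such that

$$
|F_\epsilon-F|+\|\nabla_QF_\epsilon-\nabla F\|+|\partial_\tau F_\epsilon|\le\epsilon \tag{8}
$$

whenever $Q\succ0$ and $\|m\|,\|S\|,\|Q\|,\|Q^{-1}\|,|\tau|\le1/\epsilon$.

Almost surely, $S$ has rank $\nu$ and all of the countably many faces have positive sample variance. Fix such samples, and let $v_*$ be a unit null vector of $S$. Below, $c$ and $C$ are positive constants that may depend on the samples, $g$, $\alpha$ and $N_s$, but not on $\gamma$ or $\epsilon$. All claims are for sufficiently small $\gamma$, and then for sufficiently small $\epsilon$.

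**Step 2: The sensing slabs identify $v_*$.** The function $F$ is convex, lower semicontinuous, and homogeneous of degree $-p$. So the set $\{Q\succeq0:F(Q)\le\alpha\}$ has a unique point $Q_0$ of least norm, and $F(Q_0)=\alpha$.

This point is positive definite. Suppose instead that $Q_0z=0$ for a unit vector $z$. By convexity, adding $tzz^\top$ lowers $F$ by at least $ct$ for small $t>0$, while it raises the norm by only $O(t^2)$. Rescaling would then give a feasible point of smaller norm.

Hence, for some $\theta_0>0$, the Lagrange condition reads

$$
Q_0=\theta_0\int_{\mathbb S}\frac{\sigma(v)^p}{(v^\top Q_0v)^{p+1}}\,vv^\top dv. \tag{9}
$$

Use an orthonormal eigenbasis of $S$ whose zeroth vector is $v_*$, and write $v^{(j)}$ for coordinates in it. Changing the sign of a coordinate preserves both $F$ and the norm, so $Q_0$ is diagonal by uniqueness.

We claim that $(Q_0)_{jj}>(Q_0)_{00}$ for all $j\ge1$. Suppose this fails for some $j$. When $|v^{(j)}|>|v^{(0)}|$, exchanging these two coordinates strictly lowers $\sigma(v)$ and does not lower $v^\top Q_0v$. Pairing each such $v$ with its image in (9) gives $(Q_0)_{jj}-(Q_0)_{00}>0$, a contradiction. Thus the least eigenvalue of $Q_0$ is simple, with eigenvector $v_*$.

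**Step 3: The optimizer is close to $Q_0$.** At the point $((1+\gamma)Q_0,0)$, we have $F<\alpha$, and the contact slabs use a budget of at most $CLK^{-p}\to0$. This point is therefore strictly feasible.

From now on, $(Q,\tau)$ denotes the optimizer. Feasibility of both faces of a contact slab gives

$$
Kd(v_j)>|v_j^\top m|, \tag{10}
$$

and hence $\tau\le\|Q\|$. Comparing the values of (7) at the two points gives

$$
\|Q\|^2\le\|Q_0\|^2+C\gamma,\qquad|\tau|\le C/\gamma.
$$

Let $\bar Q$ be a limit point of $Q$ as $\epsilon\to0$. Feasibility of the sensing slabs gives $\bar Q\succeq0$, so $(\bar Q+Q_0)/2$ is positive definite. By (8) and the convexity of $F_\epsilon$, the value of $F$ at this midpoint is at most $\alpha$. Its norm is therefore at least $\|Q_0\|$, and the parallelogram law gives $\|\bar Q-Q_0\|^2\le C\gamma$.

It follows that $Q$ lies in a fixed compact set of positive definite matrices. With $q_*=q(v_*)$, Step 2 also gives

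$$
z^\top(Q-q_*I)z\ge c\|z\|^2\qquad\text{for all }z\perp v_*. \tag{11}
$$

**Step 4: Optimality conditions.** Put $\Psi(b,\sigma)=|g'(b/\sigma)|/\sigma$. This function is nonincreasing in $b$. By Definition 1,

$$
\Psi+b|\partial_b\Psi|+\sigma|\partial_\sigma\Psi|\le C\sigma^pb^{-p-1}\qquad\text{when }b/\sigma\ge\lambda_0. \tag{12}
$$

The input bounds are inactive and Slater's condition holds. So there is a multiplier $\theta\ge0$ such that, with

$$
\eta(v_j)=\theta K\sum_\pm\Psi\left(Kd(v_j)\pm v_j^\top m,\ \sigma(v_j)\right),
$$

we have

$$
Q=-\theta\nabla_QF_\epsilon+\sum_j\eta(v_j)v_jv_j^\top,\qquad\sum_j\eta(v_j)=\gamma-\epsilon\tau-\theta\,\partial_\tau F_\epsilon. \tag{13}
$$

By (8), the trace of $-\nabla_QF_\epsilon$ is at least $c$. Taking traces in the first equation gives $\theta\le C$. The second equation then gives

$$
L\int_{\mathbb S}\eta(\pi v)\,dv=\sum_j\eta(v_j)\longrightarrow\gamma\qquad\text{as }\epsilon\to0. \tag{14}
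$$

We will show that this mass concentrates within $O(\epsilon)$ of $\pm v_*$.

**Step 5: Distant contact slabs.** Define

$$
a=Qv_*-q_*v_*,\qquad\varphi=\|a\|,\qquad P=v_*a^\top+av_*^\top,\qquad\omega(v)=v^\top Pv.
$$

Thus $\varphi$ measures how far $v_*$ is from being an eigenvector of $Q$. Let $z$ be the component of $v$ orthogonal to $v_*$, and put $r=r(v)=\|z\|$. Then

$$
d(v)=d(v_*)+z^\top(Q-q_*I)z+\omega(v),\qquad|\omega(v)|\le2\varphi r,\qquad cr\le\sigma(v)\le Cr.
$$

Applying (10) at $\pi v_*$ gives $d(v_*)\ge-C\epsilon(\varphi+\epsilon)$. Set $\rho=C_1(\varphi+\epsilon)$ for a sufficiently large constant $C_1\ge1$. By (11),

$$
d(v)\ge cr^2\qquad\text{whenever }r\ge\rho.
$$

On this region, define $\bar\eta(v)=2\theta K\Psi(Kd(v),\sigma(v))$. Since $\|(Q-q_*I)v\|\le\varphi+Cr$, we have there

$$
|d(\pi v)-d(v)|\le Cr\epsilon,\qquad|\sigma(\pi v)-\sigma(v)|\le C\epsilon,\qquad\|m\|/K\le C\epsilon^2.
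$$

So the arguments of $\Psi$ in $\eta(\pi v)$ and in $\bar\eta(v)$ differ by relative amounts of at most $C\epsilon/r$. This is at most $1/2$ when $C_1$ is large. Between these arguments, the ratio $b/\sigma$ is at least $cK\epsilon\ge\lambda_0$. Hence (12) yields

$$
\eta(\pi v)\le CK^{-p}r^{-p-2},\qquad|\eta(\pi v)-\bar\eta(v)|\le C\epsilon K^{-p}r^{-p-3}. \tag{15}
$$

The set $\{r\le x\}$ has measure at most $Cx^\nu$. Since $\kappa p>\nu$ and $\kappa p>2p>p+2$,

$$
\Gamma_\epsilon:=LK^{-p}\int_{r\ge\epsilon}r^{-p-2}dv\le C\left(\epsilon^{\kappa p-\nu}+\epsilon^{\kappa p-p-2}\right)\ln\frac1\epsilon\longrightarrow0. \tag{16}
$$

Let $H=I-2v_*v_*^\top$. This reflection preserves $r$ and $\sigma$, reverses the sign of $\omega$, and satisfies $d(v)-d(Hv)=2\omega(v)$. As $\Psi$ is nonincreasing in $b$,

$$
\int_{r\ge\rho}\bar\eta\,\omega\,dv=\frac12\int_{r\ge\rho}\left(\bar\eta(v)-\bar\eta(Hv)\right)\omega(v)\,dv\le0.
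$$

Combining this with (15) and $|\omega(\pi v)-\omega(v)|\le2\varphi\epsilon$ gives

$$
L\int_{r\ge\rho}\eta(\pi v)\,\omega(\pi v)\,dv\le C\varphi\epsilon\,\Gamma_\epsilon. \tag{17}
$$

**Step 6: Alignment with $v_*$.** We have $HQH=Q-2P$ and $F(HQH)=F(Q)$. Convexity therefore gives $\langle\nabla F(Q),P\rangle\ge0$.

Take the inner product of the first equation in (13) with $P$. Since $\langle Q,P\rangle=2\varphi^2$ and $\|P\|=\sqrt2\,\varphi$, (8) gives

$$
2\varphi^2\le C\epsilon\varphi+L\int_{\mathbb S}\eta(\pi v)\,\omega(\pi v)\,dv.
$$

The region $r\ge\rho$ is bounded by (17). By (14), the region $r<\rho$ contributes at most $4\gamma\varphi(\rho+\epsilon)$. Thus

$$
2\varphi^2\le C\epsilon\varphi+C\gamma\varphi^2.
$$

For small $\gamma$, this implies $\varphi\le C\epsilon$, and so $\rho\le C\epsilon$.

**Step 7: One margin collapses.** By (14)–(16), the region $r<\rho$ carries at least $\gamma/2$ of the mass in (14). Its measure is at most $C\epsilon^\nu\le C/L$. So some chosen point $v_j$ has

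$$
r(v_j)\le C\epsilon,\qquad\eta(v_j)\ge c\gamma.
$$

Let $b=Kd(v_j)-|v_j^\top m|$, which is positive by (10). By (12), $c\gamma\le CK\epsilon^pb^{-p-1}$. Since $\kappa<p$,

$$
b^{p+1}\le C\epsilon^{p-\kappa}/\gamma\longrightarrow0\qquad\text{as }\epsilon\to0.
$$

The normal $v_j$ of this slab approaches $\{v_*,-v_*\}$, and its half-width $Kd(v_j)$ tends to $|v_*^\top m|$. Therefore, if the future disturbance satisfies $|v_*^\top w|>|v_*^\top m|$, the program is feasible and the target is violated for all small $\gamma$ and then all small $\epsilon$.

Applying Fatou's lemma twice gives

$$
\liminf_{\gamma\to0}\ \liminf_{\epsilon\to0}\ \text{risk}\ \ge\ \mathbb P\left(|v_*^\top w|>|v_*^\top m|\right).
$$

The vector $v_*$ depends only on $S$, which is independent of $(m,w)$. Hence $v_*^\top w$ and $\sqrt{N_s}\,v_*^\top m$ are independent standard normal variables, and the last probability equals $\frac2\pi\arctan\sqrt{N_s}$. ∎
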